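# Linearizing Supervised Contrastive Learning: A Short Proof of the Simplex Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural classifiers are commonly trained with cross-entropy or with the supervised contrastive loss. Graf, Hofer, Niethammer and Kwitt (2021) showed that, for balanced labels, both losses are minimal exactly when the classes collapse to the vertices of a regular simplex. Their proof for the contrastive loss, which is a sum over all batches, takes eight steps and eleven lemmas. We prove the same bound, with the same equality conditions, in about one page. Each term of the loss is replaced by its tangent plane at the simplex. By symmetry, the sum of the linear parts is at least a non-negative multiple of a squared norm. The equality case is read off from one batch per pair of points. The argument needs no combinatorial identities, no auxiliary optimization problem, and no prior knowledge that a minimizer exists or is unique. The same tangent plane also gives the theorem on cross-entropy.

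## 1 Introduction

A neural classifier typically consists of an encoder, which maps inputs to representations in $\mathbb R^h$, followed by a linear map. The two parts can be trained jointly with the *cross-entropy (CE)* loss. Alternatively, the encoder can be trained on its own with the *supervised contrastive (SC)* loss of Khosla et al. (2020). Graf et al. (2021) determined which representations minimize these losses if the encoder can realize any configuration. In both cases each class shrinks to a point, and these points form a regular simplex.

Their main theorem is the one on the SC loss. It is difficult because batches with different label counts have different minimizers, so the loss cannot be minimized batch by batch. The original proof groups the batches by label multiplicity and applies Jensen's inequality at two levels. It then evaluates the resulting coefficients with identities for multisets, and finally reconciles the equality conditions of all these estimates. *Two insights* make this work unnecessary.

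**Insight 1 (the bound).** The batches have no common minimizer, but they can all be *linearized* at a common point. Each term of the loss is convex in the inner products, so it lies above its tangent plane at the simplex. Linear bounds add up regardless of the label counts. In their sum, all pairs of points from different classes have the same non-negative coefficient, whose value is never needed.

**Insight 2 (the minimizers).** A term touches its tangent plane only if all of its inner products deviate from their simplex values by the same amount. On a sphere, $\langle z_n,z_n\rangle$ does not deviate at all. A batch containing $n$, $n$ and $m$ therefore determines $\langle z_n,z_m\rangle$. This gives class collapse and the simplex geometry at once.

**Overview.** Section 2 fixes notation and Section 3 states the theorems. Section 4 compares the argument with earlier proofs, and Section 5 discusses its scope. The supplementary Sections S1 and S2 contain the complete proofs, which use only the Jensen and Cauchy–Schwarz inequalities.

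## 2 Preliminaries

Let $Z=(z_1,\dots,z_N)$ be points in $\mathbb R^h$ with labels $Y=(y_1,\dots,y_N)\in[K]^N$, where $[K]=\{1,\dots,K\}$ and $K\ge2$. We call $Y$ *balanced* if each label occurs $N/K$ times. The origin-centered sphere of radius $\rho>0$ is denoted by $\mathbb S^{h-1}_\rho$.

As in Graf et al. (2021), a *batch* is a multiset of $b\ge3$ indices from $[N]$, and $\mathcal B$ is the set of all batches. We write $B_y$ for the part of a batch $B$ with label $y$, and $\mathrm m_B(n)$ for the multiplicity of $n$ in $B$. Copies of an index count as separate elements in all sums and cardinalities.

### 2.1 Definitions

Both losses are built from one expression. Let $P\neq\emptyset$ and $Q$ be disjoint finite index sets, the *positives* and the *negatives*. For real scores $x=(x_k)_{k\in P\sqcup Q}$, put

$$
\ell(x;P,Q)=-\frac1{|P|}\sum_{j\in P}\log\frac{e^{x_j}}{\sum_{k\in P\sqcup Q}e^{x_k}}
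=\log\sum_{k\in P\sqcup Q}e^{x_k}-\frac1{|P|}\sum_{j\in P}x_j .
$$

**Definition 1 (Cross-entropy loss).** For $W\in\mathbb R^{K\times h}$ with rows $w_1,\dots,w_K$, let

$$
\mathcal L_{\rm CE}(Z,W;Y)=\frac1N\sum_{n=1}^N\ell_n,\qquad
\ell_n=\ell\big((\langle z_n,w_y\rangle)_y;\ \{y_n\},\ [K]\setminus\{y_n\}\big).
$$

**Definition 2 (Supervised contrastive loss).** An *anchor* $(B,i)$ consists of a batch $B\in\mathcal B$ and one of its $b$ elements $i$, such that $|B_{y_i}|\ge2$. Its positives $P$ are $B_{y_i}$ with this one copy of $i$ removed. Its negatives are $Q=B\setminus B_{y_i}$. Let

$$
\mathcal L_{\rm SC}(Z;Y)=\sum_{\text{anchors }(B,i)}\ell_{B,i},\qquad
\ell_{B,i}=\ell\big((\langle z_i,z_k\rangle)_k;\ P,\ Q\big).
$$

These are the losses of Graf et al. (2021), written term by term.

**Definition 3 (Regular simplex).** Points $\zeta_1,\dots,\zeta_K\in\mathbb S^{h-1}_\rho$ form a *$\rho$-sphere-inscribed regular simplex* if they sum to zero and the inner products $\langle\zeta_y,\zeta_{y'}\rangle$, $y\ne y'$, have a common value $\gamma$.

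**Remark 1.** Given such a common value, $\|\sum_y\zeta_y\|^2=K\big(\rho^2+(K-1)\gamma\big)$. Hence $K$ points of $\mathbb S^{h-1}_\rho$ form a regular simplex if and only if all their pairwise inner products equal $-\rho^2/(K-1)$.

## 3 Analysis

Both theorems below are due to Graf et al. (2021); our contribution is their proofs. We make no assumption on the dimension. The equality conditions can be met precisely when the simplex fits into $\mathbb R^h$, that is, when $K\le h+1$.

### 3.1 Cross-Entropy Loss

**Theorem 1 (Cross-entropy loss).** *Suppose that $Y$ is balanced and $\|z_n\|\le\rho$ for all $n$. Then every $W\in\mathbb R^{K\times h}$ satisfies*

$$
\mathcal L_{\rm CE}(Z,W;Y)\ \ge\ \log\Big(1+(K-1)\exp\Big(-\rho\,\frac{\sqrt K}{K-1}\,\|W\|_F\Big)\Big).
$$

*For $W\ne0$, equality holds exactly when, for some $\zeta_1,\dots,\zeta_K\in\mathbb R^h$,*

- **(C1)** $z_n=\zeta_{y_n}$ *for all $n\in[N]$;*
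- **(C2)** *the $\zeta_y$ form a $\rho$-sphere-inscribed regular simplex;*
- **(C3)** *there is $\rho_{\mathcal W}>0$ with $w_y=(\rho_{\mathcal W}/\rho)\,\zeta_y$ for all $y\in[K]$.*

The proviso $W\neq0$ is tacit in the original statement. It is needed because at $W=0$ both sides equal $\log K$ for every $Z$.

### 3.2 Supervised Contrastive Loss

We now turn to the main theorem.

**Theorem 2 (Supervised contrastive loss).** *Suppose that $Y$ is balanced and $z_n\in\mathbb S^{h-1}_\rho$ for all $n$. With $M_l=\sum_{y\in[K]}|\{B\in\mathcal B:|B_y|=l\}|$, we have*

$$
\mathcal L_{\rm SC}(Z;Y)\ \ge\ \sum_{l=2}^b l\,M_l\,\log\Big(l-1+(b-l)\exp\Big(-\frac{K\rho^2}{K-1}\Big)\Big).
$$

*Equality holds exactly when (C1) and (C2) hold for some $\zeta_1,\dots,\zeta_K\in\mathbb R^h$.*

**Proof Idea for Theorem 2.** Let $\mathcal L^*$ denote the claimed bound, and let $d_{nm}$ be $\langle z_n,z_m\rangle$ minus the value prescribed by (C1) and (C2). Within a class, $d_{nm}\le0$. We sum the tangent planes at $d=0$ and discard the within-class terms, which have the favorable sign. For some $c\ge0$, this gives

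$$
\mathcal L_{\rm SC}(Z;Y)-\mathcal L^*\ \ge\ c\sum_{y_n\ne y_m}d_{nm}\ \ge\ c\sum_{n,m}d_{nm}\ =\ c\,\Big\|\sum_nz_n\Big\|^2\ \ge\ 0 .
$$

At equality every term touches its tangent plane, and the batch $\{\!\{n,n,m,\dots,m\}\!\}$ yields $d_{nm}=d_{nn}=0$.

**Remark 2.** Repeated indices are convenient but not essential. If $N\ge2K$ and $3\le b\le N$, Theorem 2 also holds when $\mathcal B$ consists of all $b$-element *subsets* of $[N]$, with $M_l$ counted in this family. This includes the full-batch loss, $b=N$. The small change to the proof is given in Section S1.2.

## 4 Related work

We concentrate on proofs that the simplex is optimal, and on the origin of our ingredients.

The closest work is Graf et al. (2021), which contains the only earlier proof we know of for Theorem 2 in its stated form, with the sum over all multiset batches. We keep two of their ideas. One is to bound the sum of between-class inner products using $\|\sum_nz_n\|^2\ge0$. The other is to test equality on batches with repeated indices. Their intermediate bounds are nonlinear and require a separate average for each label multiplicity. The linear bound removes that partition, the second level of Jensen's inequality, and the intermediate equality conditions. Symmetry removes the multiset identities.

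Successive applications of Jensen's inequality are also used by Lu & Steinerberger (2020) for cross-entropy, and by Cho et al. (2023) for a contrastive loss without class labels, summed over mini-batches. Jeong et al. (2026) follow the derivation of Graf et al. to bound the SC loss on long-tailed data. Fang et al. (2021) obtain the simplex for a contrastive loss evaluated on the whole training set. Jiang et al. (2023) give compact proofs in a model where positives and negatives are sampled from a distribution. The objectives in these two works differ from Definition 2, where the number of positives changes from batch to batch.

A second line of research exploits convexity in the Gram matrix. For the full-batch loss, Behnia & Thrampoulidis (2024) prove that a convex relaxation is tight and has a unique minimizer. They deduce a block structure from symmetry and then solve a linear program in three variables. Their analysis assumes $h>K$ and a lower bound on the temperature $1/\rho^2$. Vock et al. (2026) treat the full-batch loss at every temperature, for $h\ge K$. They prove uniqueness and class collapse first, and then identify the common inner product of the classes. Both papers also cover imbalanced classes, which we do not. We share their use of convexity and symmetry, but apply the symmetry to the coefficients of a linear form instead of to an unknown minimizer. No uniqueness lemma and no reduced problem are then required, in the full-batch case either (Remark 2).

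The tangent-plane inequality itself (Lemma 1) is classical, being a form of Gibbs' inequality. For a single positive, it is essentially the affine bound on cross-entropy used by Zhu et al. (2021). Its limit $q\to0$ is the entropic bound discussed by Vock et al. (2026), which the SC loss does not attain on a sphere. Bounding an energy by a simpler function that touches it at the inner products of the expected optimum is a standard method for points on spheres; see Cohn & Kumar (2007).

## 5 Discussion

The proof shows what each hypothesis of Theorem 2 is for. The sphere fixes the sign of the within-class deviations and makes the diagonal ones vanish. Balance makes all between-class pairs equivalent, and makes the target inner products sum to zero. The condition $b\ge3$ enters only in the equality case, where it is necessary, since for $b=2$ the loss is identically zero.

The method verifies a candidate minimizer and does not find one. For imbalanced labels, where no explicit candidate is available in general, the convex programs of Section 4 remain the appropriate tool.

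---

# Supplementary Material

## S1 Proofs for Section 3.2

### S1.1 Definitions

For $n,m\in[N]$, define the target inner products and the deviations from them by

$$
t_{nm}=\begin{cases}\rho^2&\text{if }y_n=y_m,\\ -\rho^2/(K-1)&\text{if }y_n\ne y_m,\end{cases}
\qquad\quad d_{nm}=\langle z_n,z_m\rangle-t_{nm}.
$$

Since all points have norm $\rho$,

$$
d_{nm}=-\tfrac12\|z_n-z_m\|^2\le0\qquad\text{whenever }y_n=y_m. \tag{1}
$$

By (1) and Remark 1, conditions (C1) and (C2) together say precisely that all $d_{nm}$ vanish. Finally, set

$$
q=\exp\Big(-\frac{K\rho^2}{K-1}\Big),\qquad D_l=l-1+(b-l)\,q,\qquad \mathcal L^*=\sum_{l=2}^b l\,M_l\log D_l .
$$

### S1.2 Proof of Theorem 2

**(Step 1) Linearize.** Let $(B,i)$ be an anchor with $|B_{y_i}|=l$, so that $|P|=l-1$ and $|Q|=b-l$. Lemma 1 below, with $u=\rho^2$ and $v=-\rho^2/(K-1)$, followed by (1), gives

$$
\ell_{B,i}\ \ge\ \log D_l+\frac q{D_l}\Big(\sum_{k\in Q}d_{ik}-\frac{b-l}{l-1}\sum_{j\in P}d_{ij}\Big)\ \ge\ \log D_l+\frac q{D_l}\sum_{k\in Q}d_{ik}. \tag{2}
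$$

The first inequality is tight only if the $d_{ik}$, $k\in P\sqcup Q$, are all equal.

**(Step 2) Sum.** Exactly $l\,M_l$ anchors have $|B_{y_i}|=l$. Adding (2) over all anchors therefore gives

$$
\mathcal L_{\rm SC}(Z;Y)\ \ge\ \mathcal L^*+\sum_{(n,m):\,y_n\ne y_m}c_{nm}\,d_{nm},
\qquad
c_{nm}=\sum_{B:\,|B_{y_n}|\ge2}\frac{q\;\mathrm m_B(n)\,\mathrm m_B(m)}{D_{|B_{y_n}|}} . \tag{3}
$$

Let $\pi$ be a permutation of $[N]$ that maps classes onto classes. It permutes $\mathcal B$, and substituting $\pi(B)$ for $B$ shows that $c_{\pi(n)\pi(m)}=c_{nm}$. As the classes have equal size, any ordered pair with different labels is mapped to any other by some such $\pi$. So all coefficients in (3) equal one number $c\ge0$.

**(Step 3) Recognize a square.** By balance, $\sum_mt_{nm}=\frac NK\rho^2-(K-1)\frac NK\frac{\rho^2}{K-1}=0$ for every $n$. Together with (1), this yields

$$
\sum_{(n,m):\,y_n\ne y_m}d_{nm}\ \ge\ \sum_{n,m}d_{nm}\ =\ \Big\|\sum_nz_n\Big\|^2\ \ge\ 0 .
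$$

Hence $\mathcal L_{\rm SC}(Z;Y)\ge\mathcal L^*$.

**(Step 4) Equality.** If all $d_{nm}$ vanish, then $\ell_{B,i}=\log D_l$ for every anchor, so $\mathcal L_{\rm SC}(Z;Y)=\mathcal L^*$.

Conversely, suppose $\mathcal L_{\rm SC}(Z;Y)=\mathcal L^*$. By Step 3, inequality (3) is tight, and so (2) is tight for every anchor. Given $n\ne m$, take the batch with two copies of $n$ and $b-2\ge1$ copies of $m$, anchored at one copy of $n$. Then $P\sqcup Q$ contains both $n$ and $m$, so Step 1 gives $d_{nm}=d_{nn}=0$. $\qquad\blacksquare$

*Proof of Remark 2.* Only the last paragraph changes. Take $n\ne n'$ with the same label, $m$ with another label, and a batch containing all three, anchored at $n$. Here $l<b$, so tightness of the second inequality in (2), together with (1), gives $d_{nn'}=0$. Tightness of the first gives $d_{nm}=d_{nn'}=0$. Since $K\ge2$ and $N/K\ge2$, every pair of distinct indices occurs as $(n,n')$ or as $(n,m)$. $\qquad\blacksquare$

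### S1.3 Technical lemma

**Lemma 1 (Tangent plane).** *Let $P\ne\emptyset$ and $Q$ be disjoint finite sets, $x\in\mathbb R^{P\sqcup Q}$ and $u,v\in\mathbb R$. Write $x_k=u+d_k$ for $k\in P$ and $x_k=v+d_k$ for $k\in Q$. With $q=e^{v-u}$ and $D=|P|+|Q|\,q$,*

$$
\ell(x;P,Q)\ \ge\ \log D+\frac qD\Big(\sum_{k\in Q}d_k-\frac{|Q|}{|P|}\sum_{j\in P}d_j\Big).
$$

*Equality holds if and only if all $d_k$, $k\in P\sqcup Q$, are equal.*

*Proof.* Put $p_k=1/D$ on $P$ and $p_k=q/D$ on $Q$. These weights are positive and sum to one, and $e^{x_k}=e^uD\,p_k\,e^{d_k}$. Jensen's inequality for the strictly concave logarithm gives

$$
\ell(x;P,Q)-\log D\ =\ \log\sum_kp_ke^{d_k}-\frac1{|P|}\sum_{j\in P}d_j\ \ge\ \sum_kp_kd_k-\frac1{|P|}\sum_{j\in P}d_j ,
$$

with equality if and only if all $d_k$ agree. On the right, $d_k$ has coefficient $\frac qD$ for $k\in Q$, and coefficient $\frac1D-\frac1{|P|}=-\frac qD\frac{|Q|}{|P|}$ for $k\in P$. $\qquad\blacksquare$

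## S2 Proofs for Section 3.1

*Proof of Theorem 1.* For $W=0$ both sides equal $\log K$, so let $W\ne0$. Put $r=\|W\|_F/\sqrt K$, $a=r/\rho$ and $\bar w=\frac1K\sum_yw_y$.

Apply Lemma 1 to $\ell_n$ with $u=\rho r$ and $v=-\rho r/(K-1)$. Now $q=e^{-K\rho r/(K-1)}$ and $D=1+(K-1)q$, so $\log D$ is the claimed bound. The bracket in the lemma equals $\sum_y\langle z_n,w_y-w_{y_n}\rangle+(K-1)(u-v)$, and thus

$$
\ell_n\ \ge\ \log D+\frac{Kq}{D}\Big(\rho r-\langle z_n,w_{y_n}-\bar w\rangle\Big). \tag{4}
$$

By balance, $\frac1N\sum_n\|w_{y_n}-\bar w\|^2=r^2-\|\bar w\|^2$. Using $2\langle s,t\rangle\le\|s\|^2+\|t\|^2$ and $\|az_n\|\le r$, we obtain

$$
\frac{2a}N\sum_n\langle z_n,w_{y_n}-\bar w\rangle\ \le\ \frac1N\sum_n\|az_n\|^2+r^2-\|\bar w\|^2\ \le\ 2r^2=2a\,\rho r. \tag{5}
$$

Averaging (4) over $n$ and inserting (5) proves the bound.

Suppose equality holds. Then (5) is tight, so $\bar w=0$, and $\|z_n\|=\rho$ and $az_n=w_{y_n}$ for all $n$. As every label occurs, the points $\zeta_y=w_y/a$ lie on $\mathbb S^{h-1}_\rho$, and they satisfy (C1) and (C3) with $\rho_{\mathcal W}=r$. In particular, the positive score $\langle z_n,w_{y_n}\rangle$ equals $u$. Since (4) is tight too, Lemma 1 forces every negative score to equal $v$. Hence $\langle\zeta_y,\zeta_{y'}\rangle=v/a=-\rho^2/(K-1)$ for $y\ne y'$, which is (C2) by Remark 1.

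Conversely, (C1)–(C3) imply $\rho_{\mathcal W}=r$. All positive scores then equal $u$ and all negative scores equal $v$, so $\ell_n=\log D$ for every $n$. $\qquad\blacksquare$
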